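# Functional Bipartite Ranking: One Filter per Level, at the Cost of a Single Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal ranking of random curves is determined by the level sets of the posterior probability, and each level set may call for its own filter. We prove that a whole family of level-dependent filters can be learnt at essentially the statistical cost of one, by least squares alone. The main result reduces AUC maximization to online regression at a single level and outputs one ranking tree. When every level set is a half-space, with a direction that varies with the level, this gives polynomial-time procedures for every second-order input process. Their rates are minimax, up to logarithms, if the filters are well conditioned or have finite quadratic variation. Without either property the AUC deficit is still of order $n^{-1/5}$, up to logarithms. We show that statistical query algorithms cannot improve this exponent, although the minimax exponent is $1/4$.

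## I. Introduction

*Functional bipartite ranking* is the problem of ordering curves $X$, on the basis of binary labels $Y$, as the posterior probability $\eta(X)$ would order them. The usual practice is to project the curves once and then apply a multivariate method. Clémençon and Depecker [1] observed that this is ill suited to ranking. A classifier needs one level set of $\eta$, whereas a ranking needs all of them, and the features describing one may be useless for another. They proposed to select a new filter at each node of a TreeRank tree [2], [3], and supported this *local filtering* by experiments.

This leaves a basic question open. If each level set is simple in its own representation, is the whole ranking easy to learn? The known guarantees for TreeRank, like those for methods that merge one classifier per cost [4], rely on minimizing an empirical misclassification risk. This is NP-hard already for half-spaces [5]. Efficient distribution-free algorithms exist for monotone single-index models [6]–[8], where all levels share one filter. Wu and Maggioni [9] let the index follow a curve, in a model which overlaps with ours. They need conditions on the design and the noise level, and their bound contains a geometric term that does not vanish with the sample size.

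The purpose of this article is to answer the question, both statistically and computationally. We train a ranking tree so that a node learns only from curves whose path *ends* next to its level. The tree is accurate as soon as, for each level $t$, some simple function accounts for a fixed fraction of $\eta-t$ (Theorem 2). For linear filters, the exponents $a$ of the resulting rates $n^{-a}$ are as follows, up to logarithms. Here $r$ measures the smoothness of the curves and $\gamma$ is a margin exponent.

| Level-dependent filters | Polynomial time | Minimax |
|---|---|---|
| well conditioned | $\frac{1+\gamma}{2+\gamma+2/(2r+1)}$ | the same |
| of finite quadratic variation | $1/4$ | $1/4$ |
| of bounded norm only | $1/5$, not improvable by statistical queries | $1/4$ |

Several tools are borrowed. The training rule is a form of defensive forecasting [10], with the exponential supermartingales of [11]. Running one online regression per forecast value is the approach of [12]. Summed over the levels, inequality (5) below is a swap regret bound of the kind studied in [12]–[14]. That weak regression within the level sets of a predictor can be boosted to Bayes optimality goes back to [6] and [15]. Our contributions are the level-by-level model, the passage from separate guarantees at each level to optimal AUC rates for a single tree, and the lower bounds.

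Section II fixes the notation and Section III introduces level-dependent filters. The algorithm and its guarantees are in Section IV, and the lower bounds in Section V. All proofs are in the Appendices.

## II. Background

### A. Probabilistic Setup

The input $X$ takes its values in $\mathcal X\subset\mathcal L_2([0,1])$ and is normalized so that $\mathbb E\|X\|^2\le1$. The label $Y$ lies in $\{0,1\}$. We set $p=\mathbb P\{Y=1\}\in(0,1)$ and $\eta(x)=\mathbb P\{Y=1\mid X=x\}$, and often write $\eta$ for $\eta(X)$. The data are $n\ge2$ independent copies $(X_i,Y_i)$ of $(X,Y)$.

With $\varphi(x)=(1,x)$, an affine function $f=\langle w,\varphi\rangle$ has norm $\|f\|=\|w\|$. The letters $c,C$ denote positive constants depending only on the parameters in the assumptions.

### B. Functional Bipartite Ranking

*1) ROC analysis.* The ROC curve of $\eta$ dominates that of any scoring function $s:\mathcal X\to\mathbb R$. We measure the area between the two curves by
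$$\Delta(s)=p(1-p)\,(\mathrm{AUC}^*-\mathrm{AUC}(s)).$$
Let primes refer to an independent copy $X'$, and put $k_s=\mathbb I\{s'<s\}+\frac12\mathbb I\{s'=s\}$. Exchanging $X$ and $X'$ turns $k_s$ into $1-k_s$. Since $p(1-p)\mathrm{AUC}(s)=\mathbb E[\eta(1-\eta')k_s]$, it follows that
$$p(1-p)\mathrm{AUC}(s)=\mathbb E[\eta k_s]-p^2/2,\qquad \Delta(s)=\mathbb E[(\eta'-\eta)_+k_s].\tag{1}$$

*2) Margin.* Let $m(\varepsilon)=\sup_t\mathbb P\{|\eta-t|\le\varepsilon\}$. For $\gamma\in[0,1]$, the margin condition for ranking [16] is:

**(M$_\gamma$)** $m(\varepsilon)\le B\varepsilon^\gamma$ for all $\varepsilon>0$, where $B\ge1$.

*3) Functional setting.* For $r\ge0$ we set $\beta=2/(2r+1)$ and consider:

**(S$_r$)** For each $N\ge1$, some orthogonal projection $\mathcal P_N$ of rank at most $N$ satisfies $\mathbb E\|X-\mathcal P_NX\|^2\le N^{-2r}$.

Up to a rescaling, this is what the wavelet approximation theorems of [1] provide. Our algorithms need not know $\mathcal P_N$. Conditions (M$_0$) and (S$_0$) always hold.

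## III. Level-Dependent Filtering

### A. One Linear Filter per Level

**(H)** For each $t\in[0,1]$ there is an affine function $f_t$, with $\|f_t\|\le L$, such that almost surely
$$f_t(X)\,(\eta-t)\ge(\eta-t)^2 .$$

Thus a hyperplane separates $\{\eta>t\}$ from $\{\eta<t\}$, and $\eta$ departs from $t$ at most linearly with the distance to it. The directions of these hyperplanes may span an infinite-dimensional space. We shall sometimes add one of the following conditions.

**(V)** *Finite quadratic variation:* $\sum_i\|f_{t_{i+1}}-f_{t_i}\|^2\le V$ for all increasing sequences $(t_i)$.

**(C)** *Conditioning:* for each $t$, $|f_t(X)|\le\Lambda|\eta-t|$ almost surely, where $\Lambda\ge1$.

**Remark 1 (Examples).**

- For bounded $X$, a single-index model with a nondecreasing Lipschitz link satisfies (H) and (V). Functional logistic regression also satisfies (C).
- A ratio $\eta(x)=\langle a,x\rangle/\langle b,x\rangle$ with $1\le\langle b,X\rangle\le\Lambda$ satisfies all three conditions, with $f_t(x)=\langle a-tb,x\rangle$.
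- Let $x$ be a normalized spectrum, bounded away from zero. Its median frequency $\theta(x)$ is the root of $\tau\mapsto\frac12-\int_0^\tau x$. Any nondecreasing Lipschitz function of $\theta$ satisfies (H) and (V).
- Let $\theta(x)$ solve an unknown estimating equation $\int\psi(\tau,v)x(v)\,dv=0$. Suppose that $\|\psi(\tau,\cdot)\|$ is bounded and that the slope in $\tau$ lies between two negative constants. Any increasing bi-Lipschitz function of $\theta$ satisfies (H) and (C). Such equations are the ones that define elicitable functionals [17].

### B. Local vs. Global Filters

No preliminary linear filter can replace the family $(f_t)$, even if it is chosen with knowledge of $\eta$.

**Proposition 1.** *For each $N\ge1$ there is a law satisfying* (H) *and* (C)*, with $L=4$ and $\Lambda=3$, such that:*

*(i) every scoring function depending only on $N$ fixed linear functionals of $X$ has $\Delta\ge cN^{-3}$;*

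*(ii) some ranking tree evaluates $N$ linear functionals on each curve and has $\Delta\le2\cdot4^{-N}$.*

## IV. TreeRank: a Least Squares Version

### A. The LeafRank Procedure

Fix a depth $D\ge1$, and put $K=2^D$, $h=1/K$ and $t_k=kh$ for $0\le k\le K$. The hat functions $\chi_k(u)=(1-|u-t_k|/h)_+$ sum to one on $[0,1]$.

The splitting procedure, called LeafRank in [3], is here any online regression algorithm. At each round it holds a function $\hat g:\mathcal X\times[0,1]\to[-1,1]$, continuous in its second argument. It then receives an input $(x,u)$, a response $z\in[-1,1]$ and a weight $a\in[0,1]$.

We make two hypotheses, which involve a class $\mathcal G$, a function $\omega\ge0$ on $\mathcal X$ and a number $\kappa\in(0,1]$.

**(R)** *Regret.* For every sequence of length $n$ and every $g\in\mathcal G$,
$$\sum_i a_i\big(z_i-\hat g_i(x_i,u_i)\big)^2\le\sum_i a_i\Big[\big(z_i-g(x_i,u_i)\big)^2+\omega(x_i)\Big]+\Gamma(x_1,\dots,x_n).$$
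Here $\Gamma\ge0$, and we write $\bar\Gamma=\mathbb E\,\Gamma(X_1,\dots,X_n)$.

**(W)** *Weak approximation of each level.* For each $k$ there is $g_k\in\mathcal G$ such that, almost surely, for all $u\in[0,1]$ with $|u-t_k|\le h$,
$$\big(\eta-u-g_k(X,u)\big)^2\le(1-\kappa)(\eta-u)^2+\omega(X).$$

Hypothesis (W) does not ask $\mathcal G$ to approximate $\eta$ itself, and the $g_k$ may be unrelated to one another.

### B. Local Adaptive Filtering: the Algorithm

We run $K+1$ copies of LeafRank, with current functions $\hat g_0,\dots,\hat g_K$. They define a ranking tree by bisection. A curve $x$ starts from the index interval $[0,K]$. At an interval with midpoint $k$, it moves to the upper half if $\hat g_k(x,t_k)>0$, and to the lower half otherwise. After $D$ steps it reaches an interval $[l,l+1]$ and receives the score $t_l$.

**The Least Squares TreeRank Algorithm**

- (Initialization.) Set $W_0=\dots=W_K=1$.
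- (Iterations.) For $i=1,\dots,n$:
  1. (Routing.) Find the leaf $[l,l+1]$ of $X_i$ in the current tree.
  2. (Local level.) For $u\in[t_l,t_{l+1}]$ and $y\in\{0,1\}$, put
  $$W_k(u,y)=W_k\exp\Big(\chi_k(u)\big[2(y-u)\hat g_k(X_i,u)-\hat g_k(X_i,u)^2\big]\Big),$$
  $$S(u)=\sum_k\big(W_k(u,1)-W_k(u,0)\big).$$
  Take $u_i=0$ if $l=0$ and $S(0)\le0$. Otherwise take $u_i=1$ if $l+1=K$ and $S(1)\ge0$. Otherwise let $u_i$ be a zero of $S$ in $[t_l,t_{l+1}]$.
  3. (Local regression.) Give copy $k$ the input $(X_i,u_i)$, the response $Y_i-u_i$ and the weight $\chi_k(u_i)$. Replace $W_k$ by $W_k(u_i,Y_i)$.
- (Output.) Draw $I$ uniformly from $\{1,\dots,n\}$. Return the scoring function $\hat s$ of the tree held at the start of round $I$.

The zero in step 2 exists because $S$ is continuous and $S(t_k)$ has the sign of $\hat g_k(X_i,t_k)$. Only copies $l$ and $l+1$ can receive a nonzero weight.

**Theorem 2 (Reduction to one level).** *Assume* (R) *and* (W)*, and let $\varepsilon\ge h$ satisfy $\varepsilon^2\ge\mathbb E\,\omega(X)/\kappa$. For a universal constant $C$,*
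$$\mathbb E\,\Delta(\hat s)\le C\Big(\varepsilon\,m(\varepsilon)+\frac{KD(\bar\Gamma+D)}{\kappa n}\Big),\tag{2}$$
$$\mathbb E\big(\hat s(X)-\eta(X)\big)^2\le C\Big(\varepsilon^2+\frac{K(\bar\Gamma+D)}{\kappa n}\Big).\tag{3}$$

For fixed $\kappa$ and $\varepsilon\asymp h$, the best $K$ in (2) gives $\sqrt{\bar\Gamma/n}$ up to logarithms, without any margin assumption. This is the error of a single regression, although $K+1$ filters have been learnt. Passing through (3) would give only $(\bar\Gamma/n)^{1/3}$.

### C. Learning Rates

**Theorem 3 (Linear filters).** *Assume* (H)*. With the ridge regressions of Appendix B as LeafRank, the algorithm returns a tree of depth $O(\log n)$ with one affine split per node. Its guarantees are as follows.*

*(i) With no further assumption, $\mathbb E\Delta(\hat s)\le C(\log^2n/n)^{1/5}$.*

*(ii) Under* (V)*, $\mathbb E\Delta(\hat s)\le C(\log^3n/n)^{1/4}$.*

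*(iii) Under* (C), (S$_r$) *and* (M$_\gamma$),
$$\mathbb E\Delta(\hat s)\le C\Big(\frac{\log^2n}{n}\Big)^{\frac{1+\gamma}{2+\gamma+\beta}}.$$
*Another choice of depth gives $\mathbb E(\hat s-\eta)^2\le C(\log n/n)^{2/(3+\beta)}$.*

The reduction also covers the situation considered in [1], where each level set is a nonlinear region described by its own few wavelet coefficients.

**Corollary 4 (Wavelet filters).** *Consider $d\le n^A$ wavelet coefficients of $X$, with values in $[-1,1]$. Suppose that the almost sure inequalities in* (H) *and* (C) *hold with each $f_t$ an $L$-Lipschitz function of $N$ of these coefficients, which are unknown and depend on $t$. For fixed $N$ and $A$, a polynomial-time LeafRank gives $\mathbb E\Delta(\hat s)\le C(\log^2n/n)^{1/(N+2)}$.*

Up to logarithms, this is the classical rate for estimating one Lipschitz function of $N$ known variables.

### D. Practical Issues

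In dual form, the ridge regressions use only inner products between curves and take $O(n^3)$ arithmetic operations in total. Each round also solves one scalar equation, by bisection. It is enough to reach $|S(u_i)|\le1/n$, which replaces $K+1$ by $K+2$ in the logarithm of (5).

The depth and ridge parameter in Theorem 3(iii) depend on $r$ and $\gamma$. For the rates with $\gamma=0$, they can be selected from a dyadic grid on a validation sample, at a negligible cost $O(\sqrt{\log n/n})$.

## V. Lower Bounds

### A. Minimax Rates

**Theorem 5.** *Let $L\ge4$, $\Lambda\ge3$, $B\ge12$ and $V\ge16$.*

*(i) Under the assumptions of Theorem 3(iii), every learning procedure has worst-case expected deficit at least $c\,n^{-(1+\gamma)/(2+\gamma+\beta)}$. Its worst-case squared error is at least $c\,n^{-2/(3+\beta)}$. For $\gamma=0$, the bound on the deficit already holds for affine $\eta$.*

*(ii) Under* (H) *and* (V)*, the worst-case expected deficit is at least $c\,n^{-1/4}$.*

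*(iii) Under* (H) *alone, a procedure with unrestricted running time attains $\mathbb E\Delta\le Cn^{-1/4}\log n$.*

### B. A Computational Barrier

The exponents $1/5$ in Theorem 3(i) and $1/4$ in Theorem 5(iii) differ. We examine this gap in the model of [18]. A *statistical query algorithm at sample size $n$* adaptively submits functions $q:\mathcal X\times\{0,1\}\to[0,1]$. Writing $Pq=\mathbb E\,q(X,Y)$, a valid oracle may return any number within
$$\max\big\{1/n,\ \sqrt{Pq(1-Pq)/n}\big\}\tag{4}$$
of $Pq$. This is the accuracy of an empirical mean.

**Theorem 6.** *Let $\zeta\in(0,1)$ and $n\ge n_0(\zeta)$. Consider a randomized statistical query algorithm at sample size $n$ that makes at most $\exp(n^{\zeta/8}/8)$ queries. There are a law satisfying* (H) *with $L=1$, in dimension polynomial in $n$, and a valid oracle, for which its output has $\Delta\ge n^{-1/5-\zeta}$ with probability at least $1/3$.*

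### C. Discussion

In the laws behind Theorem 6, $\eta$ varies by about $\varepsilon$ on a hidden thin slab. This leaves a correlation of order $\varepsilon^2$ with linear features. The correlation is cancelled on average by perturbations of size $\varepsilon^2$, spread over about $1/\varepsilon$ neighbouring levels. Each level carries only one simple perturbation, so that (H) is preserved. The difficulty thus comes from the freedom to change the filter with the level.

Theorem 6 concerns a restricted model of computation. It does not cover, for instance, statistics of pairs of observations. We do not prove that $1/5$ is optimal among all polynomial-time algorithms.

## VI. Conclusion

When every level set of the posterior probability has its own linear filter, the optimal ranking can be learnt in polynomial time at a dimension-free rate. If the filters are well conditioned or have finite quadratic variation, the rate without margin assumption is, up to logarithms, that of a single linear model. Removing the logarithms and adapting to the margin exponent remain open.

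## Appendix A: Proof of Theorem 2

**Step 1: no copy predicts the residuals.** For $y\in\{0,1\}$,
$$\sum_kW_k(u,y)=\sum_k\big[uW_k(u,1)+(1-u)W_k(u,0)\big]+(y-u)S(u).$$
By Hoeffding's lemma for a Bernoulli variable of mean $u$, the $k$th bracket is at most $W_k\exp(\chi_k^2\hat g_k^2/2-\chi_k\hat g_k^2)\le W_k$. Our choice of $u_i$ ensures $(y-u_i)S(u_i)\le0$ for both values of $y$. Hence $\sum_kW_k$ never increases, and each final $W_k$ is at most $K+1$.

With $z_i=Y_i-u_i$, the final $\log W_k$ equals $\sum_i\chi_k(u_i)[z_i^2-(z_i-\hat g_k)^2]$, where $\hat g_k$ is the prediction made at round $i$. Applying (R) gives, for every $k$,
$$\sum_i\chi_k(u_i)\Big[z_i^2-\big(z_i-g_k(X_i,u_i)\big)^2-\omega(X_i)\Big]\le\Gamma+\log(K+1).\tag{5}$$

**Step 2: the error at each level.** The bracket in (5) is affine in $Y_i$, and $u_i$ depends only on $X_i$ and the past. In expectation, we may therefore replace $Y_i$ by $\eta(X_i)$ and use (W).

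From now on write $X=X_I$ and $U=u_I$. Then $X$ is independent of $\hat s$, and $|\hat s(X)-U|\le h$. We obtain
$$\mathbb E\big[\chi_k(U)(\eta-U)^2\big]\le\frac2\kappa\,\mathbb E[\chi_k(U)\omega(X)]+\frac{\bar\Gamma+\log(K+1)}{\kappa n}.\tag{6}$$
Summing over $k$ proves (3).

**Step 3: from the levels to the AUC.** Let $\nu$ be the law of $\eta(X)$, and let $e=|\eta-\hat s|$. If $\eta'>\eta$ and $\hat s'\le\hat s$, then $\eta'-\eta\le2\max(e,e')$. By (1) and symmetry,
$$\mathbb E\Delta(\hat s)\le\mathbb E\big[|\eta-\eta'|\,\mathbb I\{|\eta-\eta'|\le2e\}\big]\le\mathbb E\big[2e\,\nu([\eta-2e,\eta+2e])\big].$$
Put $\rho=\max(|\eta-U|,\varepsilon)$. Then $e\le2\rho$, and $|\eta-t_k|\le2\rho$ whenever $\chi_k(U)>0$. Introduce the truncated maximal function
$$H_k=\sup_{b\ge\varepsilon}\frac{\nu([t_k-6b,t_k+6b])}{b}.$$
Since the $\chi_k$ sum to one,
$$\mathbb E\Delta(\hat s)\le4\sum_kH_k\,\mathbb E\Big[\chi_k(U)\big(\varepsilon^2+(\eta-U)^2\big)\Big].\tag{7}$$

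We bound $H_k$ in two ways. Covering by intervals of length $2\varepsilon$ gives $H_k\le7m(\varepsilon)/\varepsilon$. Also $H_k\le\mathbb E[6/\max(h,|\eta-t_k|)]$, so summing a harmonic series gives $\sum_kH_k\le CKD$.

Insert (6) into (7). By the first bound, the terms containing $\varepsilon^2$ and $\omega$ total at most $84\,\varepsilon m(\varepsilon)$. The second bound handles the remaining term, which proves (2). ∎

## Appendix B: Proofs of Theorem 3 and Corollary 4

**Ridge regression.** Let $\Phi(x,u)$ be a Hilbert-valued feature map and $\lambda>0$. At round $i$, let $w_i$ minimize
$$\lambda\|w\|^2+\sum_{j<i}a_j(z_j-\langle w,\Phi_j\rangle)^2,$$
and let $\hat g_i$ be $\langle w_i,\Phi\rangle$ clipped to $[-1,1]$. We recall the regret bound, following [20].

Set $A_i=\lambda\,\mathrm{Id}+\sum_{j<i}a_j\Phi_j\otimes\Phi_j$ and $v_i=a_i\langle\Phi_i,A_i^{-1}\Phi_i\rangle$. Completing the square shows that round $i$ increases the minimum of the objective by $a_i(z_i-\langle w_i,\Phi_i\rangle)^2/(1+v_i)$. Clipping does not increase the squared error and makes it at most $4$. Hence $a_i(z_i-\hat g_i)^2$ exceeds this increase by at most $4v_i/(1+v_i)\le4\log(1+v_i)$. Summing, the regret against $\langle w,\Phi\rangle$ is at most
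$$\lambda\|w\|^2+4\log\det(\mathrm{Id}+Q),\qquad Q=\lambda^{-1}\sum_ia_i\Phi_i\otimes\Phi_i.\tag{8}$$
In (i) and (ii) we use $\log\det(\mathrm{Id}+Q)\le\operatorname{tr}Q$, and absorb this term into $\omega$.

**A consequence of (H).** Let $\delta\le1/2$, and let $\bar f(\cdot,u)$ be a convex combination of functions $f_t$ with $|t-u|\le\delta$, where $t$ ranges over a finite grid. By (H),
$$(\eta-u)\bar f\ge(\eta-u)^2-\delta(2+L\|\varphi\|).$$
Since $|\bar f|\le L\|\varphi\|$ and $\|\varphi\|\ge1$, this gives
$$(\eta-u-\delta\bar f)^2\le(1-\delta)(\eta-u)^2+C\delta^2\|\varphi\|^2.\tag{9}$$

**Proof of (i).** Take $\Phi=\varphi$, $\lambda=h^{-2}$ and $g_k=hf_{t_k}$. By (8) and (9), the hypotheses hold with $\kappa=h$, $\omega=Ch^2\|\varphi\|^2$ and $\Gamma=L^2$. With $\varepsilon=C\sqrt h$, the bound (2) becomes $C(K^{-1/2}+K^2D^2/n)$. Choose $K\asymp(n/\log^2n)^{2/5}$.

**Proof of (ii).** Let $\delta=h^2$, and let $\bar f$ interpolate $t\mapsto f_t$ linearly on the grid of mesh $\delta$. Expand $\bar f$ in the Faber–Schauder system. This consists of $u$, $1-u$ and $2D$ generations of hat functions of height one on dyadic intervals.

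The coefficient of the hat on $[a,b]$ is $f_{(a+b)/2}-(f_a+f_b)/2$. By (V), the squared norms of the coefficients in one generation sum to at most $V/2$.

Let $\Phi(x,u)$ be the tensor product of the vector of these basis functions at $u$ with $\varphi(x)$. Then $\|\Phi\|^2\le CD\|\varphi\|^2$, and $\bar f=\langle w,\Phi\rangle$ with $\|w\|^2\le CD$. Take $g_k=\delta\bar f$ and $\lambda=D\delta^{-2}$. By (8) and (9), the hypotheses hold with $\kappa=h^2$, $\omega=Ch^4\|\varphi\|^2$ and $\Gamma=CD^2$. With $\varepsilon=Ch$, the bound (2) becomes $C(K^{-1}+K^3D^3/n)$. Choose $K\asymp(n/\log^3n)^{1/4}$.

**Proof of (iii).** Take $\Phi=\varphi$ and $g_k=f_{t_k}/\Lambda$. Conditions (H) and (C) give $|\eta-t_k-g_k|\le(1-1/\Lambda)|\eta-t_k|$. Hence, for $|u-t_k|\le h$,
$$|\eta-u-g_k|\le(1-1/\Lambda)|\eta-u|+2h.\tag{10}$$
By convexity of the square, (W) holds with $\kappa=1/\Lambda$ and any $\omega\ge4\Lambda h^2$.

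Let $\lambda=N=\lceil K^\beta\rceil$. Split the feature space into the span of the constant coordinate and the range of $\mathcal P_N$, and its orthogonal complement. By Fischer's inequality, the determinant of a positive definite block matrix is at most the product of those of its diagonal blocks. Thus
$$\log\det(\mathrm{Id}+Q)\le(N+1)\log\Big(1+\sum_i\|\varphi(x_i)\|^2\Big)+\frac1N\sum_ia_i\|x_i-\mathcal P_Nx_i\|^2.$$
We may therefore take $\omega(x)=4\Lambda h^2+4\|x-\mathcal P_Nx\|^2/N$. Then $\mathbb E\omega\le Ch^2$ by (S$_r$), and $\bar\Gamma\le CN\log n$ by Jensen's inequality.

With $\varepsilon=Ch$, the bounds (2) and (3) become
$$C\big(K^{-1-\gamma}+K^{1+\beta}\log^2n/n\big)\qquad\text{and}\qquad C\big(K^{-2}+K^{1+\beta}\log n/n\big).$$
Balancing the two terms in each proves the assertions. ∎

**Proof of Corollary 4.** Clip $f_{t_k}/\Lambda$ to $[-1,1]$, which almost surely leaves it unchanged. Approximate it within $Ch$ by a function $g_k$ that is constant on the $(2K)^N$ cubes of side $h$. Then (10) holds with $Ch$ in place of $2h$, so (W) holds with $\kappa=1/\Lambda$ and $\omega=Ch^2$.

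For each set of $N$ coefficients, run ridge regression with $\lambda=1$ on the indicators of the cubes. By (8), its regret is at most $CK^N\log n$. Average these predictors by exponential weights. The losses are $1/8$-exp-concave on $[-1,1]$, so this adds at most $8N\log d$ to the regret [21, Sec. 3.3]. Now (2) gives $C(K^{-1}+K^{N+1}\log^2n/n)$, and it remains to balance the two terms. ∎

## Appendix C: Proofs of Proposition 1 and Theorem 5

**An inequality for ranks.** Suppose that $\eta(X)$ has distribution function $F$ and a density bounded by $b$. Let $R^*=F(\eta(X))$. Let $R$ be the rank of $s(X)$ in its own distribution, with ties broken by an independent uniform variable. Both ranks are uniform on $[0,1]$, and (1) gives $\Delta(s)=\mathbb E[\eta(R^*-R)]$.

The function $\Psi(v)=\int_0^vF^{-1}$ is $1/b$-strongly convex, and $\eta$ is almost surely a subgradient of $\Psi$ at $R^*$. Since $\mathbb E\Psi(R)=\mathbb E\Psi(R^*)$, we get
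$$\Delta(s)\ge\mathbb E(R-R^*)^2/(2b).\tag{11}$$

**A family of laws.** Let $Mh\le1/2$. For $1\le k\le M$, let $I_k$ be the interval of length $h$ with left endpoint $\frac14+\frac{k-1}{2M}$, and put $\psi_k(t)=\frac12\operatorname{dist}(t,I_k^c)$. Let $U$ be uniform on $\bigcup_kI_k$, and let $Z$ be an independent random unit vector. Choose $\alpha\le1$ and vectors $\sigma_k$ with $|\langle\sigma_k,Z\rangle|\le1$ and $h\|\sigma_k\|\le\alpha$.

The curve $X$ has coefficients $(U,\alpha Z)/\sqrt2$ in an orthonormal basis. Define $\eta$ as the root in $t$ of
$$f_t(X)=2\Big(U+\sum_k\psi_k(t)\langle\sigma_k,Z\rangle-t\Big).$$
The slope in $t$ lies in $[-3,-1]$, and $\|f_t\|\le4$. So (H) and (C) hold with $L=4$ and $\Lambda=3$.

Given $Z$, the map $\eta\mapsto U$ is a bijection of each $I_k$ with slope in $[1/2,3/2]$. The density of $\eta$ on $\bigcup_kI_k$ therefore lies between $1/(2Mh)$ and $3/(2Mh)$. By (11),
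$$\Delta(s)\ge(Mh/3)\,\mathbb E(R-R^*)^2.\tag{12}$$
If $U$ is in the middle half of $I_k$, then $\psi_k(\eta)\ge h/12$. On that event, changing $\langle\sigma_k,Z\rangle$ by $\delta$ while keeping $F$ fixed produces changes of at least
$$h\delta/18\ \text{ in }\eta\qquad\text{and}\qquad\delta/(36M)\ \text{ in }R^*.\tag{13}$$

**Proof of Proposition 1.** Take $M=2N$, $h=1/(2M)$ and $\alpha=1$. Let $Z$ be uniform on the unit sphere of $\mathbb R^M$, and let $\sigma_k$ be the $k$th basis vector.

A score based on $N$ linear functionals is a function of $(U,\Pi Z)$, for an orthogonal projection $\Pi$ of rank at most $N$. The reflection $\tilde Z=2\Pi Z-Z$ preserves both the law of $Z$ and the rank $R$. The average over $k$ of $\mathbb E(Z_k-\tilde Z_k)^2$ is at least $2/M$. Writing $\tilde R^*$ for the optimal rank of the reflected curve, (13) gives
$$\mathbb E(R-R^*)^2\ge\tfrac14\mathbb E(R^*-\tilde R^*)^2\ge cM^{-3}.$$
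Now (12) proves (i).

For (ii), bisect $N$ times using the signs of the $f_t$. Only pairs in the same leaf contribute to (1). They have probability at most $3\cdot2^{-N}$, and their posteriors differ by at most $2^{-N}$. ∎

**Proof of Theorem 5(i) and (ii).** For $h\le1/4$, take $M=\lceil h^{-\gamma}/4\rceil$, $N=\lfloor h^{-\beta}\rfloor$ and $\alpha=N^{-r}$. Let $Z$ be uniform on the $2N$ signed basis vectors of $\mathbb R^N$, and let $\sigma_k\in\{-1,1\}^N$.

Then $h\sqrt N\le\alpha$. Condition (S$_r$) holds by projecting on the first coordinate for ranks up to $N$, and on all coordinates beyond. We have $m(\varepsilon)\le3\varepsilon/(Mh)$ for $\varepsilon\le h$, and $m(\varepsilon)\le4\varepsilon+2/M$ for $\varepsilon\ge h$. Hence (M$_\gamma$) holds with $B=12$.

We use Assouad's argument. By the symmetry of $Z$, neither $F$ nor the law of $X$ depends on $\sigma$. Flipping one of the $MN$ signs changes $\eta$ by at most $h$, on an event of probability $1/(MN)$, and these events are disjoint. The Kullback divergence between the two laws of the sample is at most $16nh^2/(3MN)$. This is at most $1/3$ for a suitable $h\asymp n^{-1/(2+\gamma+\beta)}$. By Pinsker's inequality, their total variation distance is then below $1/2$.

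On half of the event concerned, (13) shows that $R^*$ changes by at least $1/(18M)$. Summing the two-point bounds over the signs, the average over $\sigma$ of $\mathbb E(R-R^*)^2$ is at least $cM^{-2}$. By (12), the average deficit is at least $ch/M\ge ch^{1+\gamma}$.

The same argument applied to $\eta$ gives squared error at least $ch^2$. We use it with $\gamma=1$, since these laws satisfy all the margin conditions.

For affine $\eta$ and $\gamma=0$, take $X=\alpha Z$ and $\eta=\frac12+\frac h2\langle\sigma_1,Z\rangle$. Two curves on different axes have posteriors differing by $h$ for half of the choices of $\sigma_1$. Deciding their order is a test between two laws at divergence at most $2/3$. By (1), the average deficit is at least $ch$.

Finally, for $r=\gamma=0$ we have $M=1$, and the path $t\mapsto f_t$ has length at most $4$. So (V) holds with $V=16$, which proves (ii). ∎

**Proof of Theorem 5(iii).** Consider a bisection tree of depth $D$, with $K=2^D$ and $t_k=k/K$, that moves up at node $k$ when $x\in A_k$. Put
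$$E_k=\mathbb E(\eta-t_k)_+-\mathbb E[(\eta-t_k)\mathbb I\{X\in A_k\}].$$
Since $(\eta'-\eta)_+\le(\eta'-t_k)_++(t_k-\eta)_+$, the pairs separated at node $k$ contribute to (1) at most $E_k$ times the probability of reaching that node. Likewise, the pairs in a leaf $[l,l+1]$ contribute at most $K^{-1}+E_l+E_{l+1}$ times its probability, with $E_0=E_K=0$. Hence
$$\Delta\le K^{-1}+(D+2)\max_kE_k.$$

Let $\varepsilon=n^{-1/4}$, $K\asymp1/\varepsilon$ and $\varrho(v)=\min(v_+/\varepsilon,1)$. On half of the sample, let $\hat f_k$ maximize the empirical mean of $(Y-t_k)\varrho(f(X))$ over $\|f\|\le L$. By symmetrization and contraction, the expected uniform deviation of these means is $O(1/(\varepsilon\sqrt n))$. This is uniform in the level too, because the criterion is affine in $t_k$.

By (H), the function $f_{t_k}$ achieves at least $\mathbb E(\eta-t_k)_+-\varepsilon$. Moreover, $\varrho(\hat f_k)$ is an average of indicators of sets $\{\hat f_k>b\}$, so one of these sets does at least as well as $\varrho(\hat f_k)$. Selecting the thresholds on the other half of the sample costs $O(\sqrt{\log n/n})$, uniformly in $k$. Thus $\mathbb E\max_kE_k\le Cn^{-1/4}$. ∎

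## Appendix D: Proof of Theorem 6

We combine the hidden-direction method of [19] with perturbations that depend on the level. Put $d=\lceil n^{\zeta/4}\rceil$, $\ell=\lceil24/\zeta\rceil$ and $\varepsilon=n^{-1/5}/d$. Constants depend on $\zeta$ only, and $n$ is large.

**Step 1: moment matching.** Let $x_{-\ell},\dots,x_\ell$ be the nodes of the Gauss quadrature for $\mathcal N(0,1)$, with $x_0=0$. Its weights are positive, and it is exact up to degree $4\ell+1$. Let $J_j=[x_j-\varepsilon,x_j+\varepsilon]$.

As $\varepsilon\to0$, the matrix of moments of orders $0,\dots,2\ell$ of the uniform laws on the $J_j$ tends to an invertible Vandermonde matrix. Hence some mixture $\pi$ of these laws, with all weights at least $c$, has the Gaussian moments up to order $2\ell$.

For every $i\ge0$ we have $\int_{J_0}\xi^{i+1}d\pi=O(\varepsilon^2)$. The same argument on the $2\ell$ nonzero nodes therefore gives numbers $b_j=O(\varepsilon^2)$ such that the function
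$$\bar b(\xi)=\xi\,\mathbb I\{\xi\in J_0\}+\sum_{j\ne0}b_j\,\mathbb I\{\xi\in J_j\}$$
satisfies $\int\xi^i\,\bar b\,d\pi=0$ for all $i<2\ell$.

**Step 2: the laws.** Choose $\delta=C\varepsilon^2$ with $\delta>4\ell\max_j|b_j|$, and a power of two $M$ with $\varepsilon/4<M\delta\le\varepsilon/2$. Let $T$ be uniform on $\{1,\dots,M\}$. Given a unit vector $v\in\mathbb R^d$, let $G$ be independent of $T$, with $\xi=\langle v,G\rangle$ of law $\pi$ and an independent standard Gaussian component on $v^\perp$.

Given nonzero indices $j(1),\dots,j(M)$, set
$$\theta=\delta T+\xi\,\mathbb I\{\xi\in J_0\}+2\ell\,b_{j(T)}\,\mathbb I\{\xi\in J_{j(T)}\},\qquad\eta=\tfrac12+\sigma\theta,$$
where $\sigma=c/(d^2\log M)$. Note that $|\theta|\le2\varepsilon$.

Let $e(T)$ be the vector of indicators of the dyadic intervals containing $T$, normalized to length one. The curve has coefficients
$$X=c\;e(T)\otimes(1,G/\sqrt d)^{\otimes4},$$
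with $c$ small enough that $\mathbb E\|X\|^2\le1$. It determines $(T,G)$. Call the resulting law $P_{v,j}$.

**Step 3: verification of (H).** Every initial segment of $\{1,\dots,M\}$ is a disjoint union of at most $1+\log_2M$ dyadic intervals. So a function of $T$ with bounded supremum and bounded total variation is a linear form in $e(T)$ of norm $O(\log M)$. A polynomial of degree at most four in $\xi$ with such coefficients is then a linear form in $X$ of norm $O(d^2\log M)$.

Consider a level $t=\frac12+\sigma\tau$. If $|\tau|>2\varepsilon$, a constant $f_t=\pm1$ will do. Otherwise, choose for each $T$ a polynomial $q_T$ of degree at most two, with bounded coefficients, such that on $\bigcup_{j\ne0}J_j$
$$q_T(\xi)\ge1\ \text{ where }\theta>\tau,\qquad q_T(\xi)\le-1\ \text{ where }\theta\le\tau.$$
If $|\delta T-\tau|\ge\delta/2$, take $q_T=\operatorname{sign}(\delta T-\tau)$. At most one value of $T$ remains. For it, $\theta$ takes one value on $J_{j(T)}$ and one on the other noncentral intervals, so $\pm1$ or $\pm(2-C(\xi-x_{j(T)})^2)$ will do. The coefficients of $q_T$ thus have bounded total variation in $T$.

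Let $x_*>0$ be a constant lower bound for $|\xi|$ on the noncentral intervals, and set
$$F_\tau=2(\xi+\delta T-\tau)\big(1+2\xi\,q_T(\xi)/x_*\big).$$
On $J_0$ we have $F_\tau=(2+O(\varepsilon))(\theta-\tau)$. Elsewhere, the first parenthesis has the sign of $\xi$ and modulus at least $x_*/2$. The second has the sign of $\xi q_T$ and modulus at least one. There $F_\tau$ has the sign of $q_T$, and $|F_\tau|\ge x_*\ge|\theta-\tau|$. Hence $f_t=\sigma F_\tau$ satisfies (H), with $L=1$ if the constant in $\sigma$ is small.

**Step 4: one query.** Let $P_0$ be the law under which $G$ is standard Gaussian and $\eta=\frac12+\sigma\delta T$. Draw the $j(T)$ independently and uniformly among the $2\ell$ nonzero indices. Let $\bar P_v$ be the average of $P_{v,j}$ over $j$; its posterior is $\frac12+\sigma(\delta T+\bar b(\xi))$.

By concentration on the sphere, there is a set $\mathcal V$ of $\lfloor e^{\sqrt d/4}\rfloor$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in modulus. Draw $v$ uniformly from $\mathcal V\cup-\mathcal V$. Fix a query $q$. Replacing it by $1-q$ if necessary, assume $P_0q\le1/2$.

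Put $D_v=d\bar P_v/dP_0-1$. Given $(T,Y)$, this is a function of $\langle v,G\rangle$ which, by Step 1, is orthogonal to the polynomials of degree less than $2\ell$. Its squared norm in $L^2(P_0)$ is at most $C/\varepsilon$. Normalized Hermite polynomials of degree $i$ in two directions $v,v'$ have correlation $\langle v,v'\rangle^i$, and different degrees are orthogonal. So, for distinct $v,v'\in\mathcal V$,
$$|\langle D_v,D_{v'}\rangle|\le C\varepsilon^{-1}d^{-\ell/2}\le C\varepsilon^{-1}n^{-3}.$$

Suppose that $k$ vectors of $\mathcal V$ satisfy $|\bar P_vq-P_0q|>1/(2n)$. Average the corresponding $D_v$ with suitable signs and apply the Cauchy–Schwarz inequality. This gives $1/(4n^2)\le C\varepsilon^{-1}(k^{-1}+n^{-3})$, whence $k\le n^3$. The same holds for $-\mathcal V$. Thus, except with probability $2n^3e^{-\sqrt d/4}$,
$$|\bar P_vq-P_0q|\le1/(2n).\tag{14}$$

Now fix $v$. Write $\bar q=\bar P_vq$ and $\bar q_i=\bar P_v(q\,\mathbb I\{T=i\})\le1/M$. The difference $P_{v,j}q-\bar q$ is a sum of $M$ independent centred terms, one for each $j(i)$. Since all posteriors lie in $[1/4,3/4]$, the $i$th term is bounded by $C\varepsilon^2\bar q_i$. Moreover $\sum_i\bar q_i^2\le\bar q/M$. Hoeffding's inequality gives
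$$|P_{v,j}q-\bar q|\le\tfrac14\sqrt{\bar q/n},\tag{15}$$
except with probability $2\exp(-cM/(n\varepsilon^4))\le2e^{-cd^5}$.

When (14) and (15) hold, $P_0q$ is a valid answer under $P_{v,j}$. Indeed, if $\bar q\le4/n$, its error is at most $1/n$. Otherwise its error is at most $\frac12\sqrt{\bar q/n}$. In that case $|P_{v,j}q-\bar q|\le\bar q/8$ and $\bar q\le0.6$, so the tolerance (4) is at least $\frac12\sqrt{\bar q/n}$.

**Step 5: conclusion.** Fix the internal randomness of the algorithm and answer every query according to $P_0$. The queries and the output $s$ then do not depend on $(v,j)$. There are at most $e^{\sqrt d/8}$ queries. By Step 4, all the answers are valid with probability $1-o(1)$.

The law of $(T,G)$ restricted to $\{|\langle v,G\rangle|\le\varepsilon\}$ is the same for $v$ and $-v$. Consider pairs in this slab with $\langle v,G\rangle>\varepsilon/2$ and $\langle v,G'\rangle<-\varepsilon/2$. They have probability at least $c$. Since $M\delta\le\varepsilon/2$, they satisfy $\eta-\eta'\ge\sigma\varepsilon/2$ under $v$, and $\eta'-\eta\ge\sigma\varepsilon/2$ under $-v$, whatever $j$ is. By (1), for at least one of the two signs,
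$$\Delta(s)\ge c\sigma\varepsilon\ge n^{-1/5-\zeta}.$$

Let the oracle return $P_0q$ whenever this is valid, and the exact mean otherwise. The algorithm then suffers this deficit with probability at least $1/2-o(1)$, over $(v,j)$ and its own randomness. Some fixed $(v,j)$ therefore has the stated property. ∎
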